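# 2D-Shapley without Linearity: A Representation Theory for Bounded and Discrete Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

2D-Shapley assigns a value to every block of a data matrix. Liu et al. (2023) characterized it by linearity, dummy, symmetry and efficiency axioms, imposed on all real-valued utility functions. In applications the utility is usually an accuracy, which is bounded and takes finitely many values. We show that linearity and dummy can both be replaced by one of their consequences, a marginality axiom, and that the axioms need to hold only for utilities with the prescribed range. The range may be $\{0,1\}$, the possible accuracies on a finite test set, or any interval. The same conclusion holds on every symmetric open convex domain. On all these domains, a symmetric and marginal value is determined by the total that it distributes. To our knowledge, these results are new even for the ordinary Shapley value.

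## 1 Introduction

Axioms are the main reason to prefer one data value to another. If the owners of the data accept a few principles, a uniqueness theorem tells them how to share the credit for a model. Such a theorem is more persuasive when the principles are weaker and concern only performance scores that can occur.

For data split along both samples and features, Liu et al. (2023) proved that four axioms single out 2D-Shapley. Their axioms range over a vector space of utilities, which leaves the following situations unresolved.

**Example 1.** Several institutions train a classifier together and test it on $K$ points. Every utility lies in $\{0,1/K,\dots,1\}$, and their contract covers only these outcomes. *Is 2D-Shapley still the only fair way to divide the revenue?*

**Example 2.** An analyst wants to know which cells are responsible for one correct prediction. The utility is $0$ or $1$, and more data can move it in either direction. Sums of such utilities are usually not of the same kind. *Can the cell values be justified with no form of additivity?*

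**Technical Challenges.** Young (1985) removed additivity from the characterization of the ordinary Shapley value. His proof passes through auxiliary games, which can leave a bounded range. The obstacle is real: for monotone utilities with values in $[0,1]$, uniqueness is false (Section 4). On a finite range, small perturbations and limits are also unavailable.

**Contributions.**

- We characterize 2D-Shapley by marginality, symmetry and efficiency on every interval of an additive group of scores, and on every symmetric open convex domain. No continuity is assumed. The theorem of Liu et al. follows as a special case.
- We prove that on these domains the total determines the value. This also covers block versions of the Banzhaf and Beta values, and data with any number of axes.
- We give a mean-square stability bound, with optimal constant $1$, for values that are only approximately efficient.
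- We give three counterexamples that show the role of the assumptions on the domain.

## 2 Background and Related Work

A game on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Shapley (1953) characterized his value using additivity. Young (1985) showed that it is also the only efficient and symmetric rule in which the payoff of $i$ depends only on the function $S\mapsto v(S\cup i)-v(S)$. Our marginality axiom is an adaptation of his.

Whether Young's theorem holds depends on the class of games. Young treated all games and superadditive games. Neyman (1989) treated the additive group generated by the subgames of a game, and Khmelnitskaya (2003) treated constant-sum games. Pintér (2015), the work closest to ours, gave a closure condition that covers convex games, monotone games and several other classes. All the classes just named are unbounded. Pintér needs only equal treatment of interchangeable players, whereas we use symmetry under relabeling, as Liu et al. do.

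For $\{0,1\}$-valued games, Dubey (1975) proved uniqueness using additivity or, in the monotone case, a variant now called the transfer axiom. Later characterizations such as those of Einy and Haimanko (2011) and Haimanko (2025) keep the transfer axiom. We know of no earlier proof that marginality, symmetry and efficiency suffice for all $\{0,1\}$-valued games or all $[0,1]$-valued games.

In data valuation, Kwon and Zou (2022) and Wang and Jia (2023) proposed values that give up efficiency, and Liu et al. suggested extending them to blocks. Sun et al. (2024) introduced a faster cell-level score based on out-of-bag estimates.

## 3 How to Value a Block without Linearity?

We first specify the domains and explain why the known arguments do not apply to them. We then state the axioms and results. The proofs are in the appendices.

### 3.1 Problem Formulation

Let $N=\{1,\dots,n\}$ index groups of samples (rows), and let $M=\{1,\dots,m\}$ index groups of features (columns). The utility $h(S,F)$ is the performance obtained from the fragment $S\times F$. Put

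$$G=\{h:2^N\times2^M\to\mathbb R\ :\ h(\emptyset,F)=h(S,\emptyset)=0\text{ for all }S,F\}.$$

Some normalization of empty fragments is also needed in the theorem of Liu et al., since their dummy and efficiency axioms conflict on the constant utility $1$.

A *value* on a domain $D\subseteq G$ is an arbitrary map $\psi:D\to\mathbb R^{N\times M}$.

**Definition 3.1.** A domain $D$ is *admissible* if it has one of the following forms.

- **(a) Score domain.** $D=G_A:=\{h\in G: h(S,F)\in A\text{ for all nonempty }S,F\}$, where $A$ is the intersection of an interval with an additive subgroup of $\mathbb R$.
- **(b) Convex domain.** $D$ is open in $G$, convex, and invariant under permutations of rows and of columns.

Type (a) includes $A=\{0,1\}$, $\{0,1/K,\dots,1\}$, $[0,1]$, $(-\infty,0)$ and $\mathbb R$. Type (b) includes the strictly increasing utilities with scores in $(0,1)$. It also includes the utilities at distance less than $\varepsilon$ from a learning curve that depends only on $(|S|,|F|)$.

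### 3.2 A Naive Baseline: Young's Induction

One could try to run Young's argument along each axis. To find the value of row $i$, that argument passes to a simpler utility with the same marginals for $i$, namely $h(S,F)-h(S\setminus i,F)$. This is negative wherever row $i$ hurts performance, so it need not be an accuracy.

Pintér's condition also fails. It requires a game in the class that has the same marginals for a given player and makes that player interchangeable with others. For $n=2$ and $v(S)=\mathbf 1\{1\in S\}$, the only such game for player $1$ is $w(S)=|S|$, which leaves $[0,1]$.

### 3.3 Our Approach

#### 3.3.1 Row and Column Counterfactuals

For $i\notin S$ and for $j\notin F$, respectively, define

$$\partial_ih(S,F)=h(S\cup i,F)-h(S,F),\qquad \partial^jh(S,F)=h(S,F\cup j)-h(S,F).$$

The block counterfactual of Liu et al. is $M_h^{i,j}=\partial_i\partial^jh$, and their value is

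$$\psi^{2d}_{ij}(h)=\frac1{nm}\sum_{S\subseteq N\setminus i}\ \sum_{F\subseteq M\setminus j}\frac{M_h^{i,j}(S,F)}{\binom{n-1}{|S|}\binom{m-1}{|F|}}.\tag{1}$$

#### 3.3.2 Axioms for Block Valuation

All utilities in the axioms belong to $D$.

**Axiom 1 (2D-Marginality).** If $\partial_ih=\partial_ih'$ or $\partial^jh=\partial^jh'$, then $\psi_{ij}(h)=\psi_{ij}(h')$.

**Axiom 2 (2D-Symmetry).** For every transposition $\tau$ of $N$, we have $\psi_{\tau(i)j}(\tau h)=\psi_{ij}(h)$, where $(\tau h)(S,F)=h(\tau S,F)$. The analogous identity holds for transpositions of $M$.

**Axiom 3 (2D-Efficiency).** $\sum_{i,j}\psi_{ij}(h)=h(N,M)$.

Axioms 2 and 3 are those of Liu et al., restricted to $D$. Axiom 1 says that a block keeps its value when all the counterfactuals of its row, or all those of its column, are unchanged.

On $G$, Axiom 1 follows from their linearity and dummy axioms. Indeed, either hypothesis gives $M^{i,j}_{h-h'}=0$, so $\psi_{ij}(h)-\psi_{ij}(h')=\psi_{ij}(h-h')=0$. By itself, Axiom 1 allows $\psi_{ij}$ to be any function of $M_h^{i,j}$, including a discontinuous one.

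#### 3.3.3 Representation Theory

**Theorem 3.2 (Representation without Linearity).** *Let $n,m\ge1$ and let $D$ be admissible.*

1. *If two values on $D$ satisfy Axioms 1 and 2 and have the same total $\sum_{i,j}\psi_{ij}(h)$ for every $h\in D$, then they are equal.*
2. *A value on $D$ satisfies Axioms 1–3 if and only if it is given by Eq. (1).*

Taking $D=G_{\mathbb R}$ recovers the representation theorem of Liu et al. Taking $A=\{0,1/K,\dots,1\}$ or $A=\{0,1\}$ answers Examples 1 and 2. Taking $m=1$ gives Young's characterization on these domains.

The main difficulty is the range $\{0,1\}$, to which all score domains reduce. We encode utilities as squarefree monomials, so that marginality becomes a statement about identifying variables. We then break the exchange of two rows into higher-order differences. The overlaps among the factors of each difference form a forest, and a two-coloring of the forest realizes the difference using only $\{0,1\}$-valued utilities.

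Part 1 also characterizes values that are not efficient. As in the treatment of the Banzhaf index by Dubey and Shapley (1979), efficiency is replaced by a prescribed total.

**Corollary 3.3.** *For any real weights $p_{s,f}$, let*

$$\psi^p_{ij}(h)=\sum_{S\subseteq N\setminus i}\sum_{F\subseteq M\setminus j}p_{|S|,|F|}\,M_h^{i,j}(S,F).$$

*On an admissible domain, $\psi^p$ is the only value that satisfies Axioms 1 and 2 and has total $\sum_{i,j}\psi^p_{ij}$.*

The choice $p_{s,f}=2^{2-n-m}$ gives a block Banzhaf value, and products of Beta weights give block Beta values.

Data may also have further axes, such as time. For utilities $h(S_1,\dots,S_d)$ with $S_a\subseteq N_a$ that vanish whenever an argument is empty, read Definition 3.1 and Axioms 1–3 with $d$ axes in place of two. Write $\partial^{(a)}$ for the difference along axis $a$.

**Corollary 3.4.** *Theorem 3.2 holds for every number $d\ge1$ of axes, with Eq. (1) replaced by*

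$$\psi_{i_1\dots i_d}(h)=\sum_{S_1\subseteq N_1\setminus i_1}\cdots\sum_{S_d\subseteq N_d\setminus i_d}\frac{\partial^{(1)}_{i_1}\cdots\partial^{(d)}_{i_d}h(S_1,\dots,S_d)}{\prod_{a=1}^d|N_a|\binom{|N_a|-1}{|S_a|}}.$$

#### 3.3.4 Approximate Efficiency

On the full space, uniqueness has a quantitative form. Every $h\in G$ has a unique expansion in dividends,

$$h(S',F')=\sum_{\emptyset\ne S\subseteq S'}\ \sum_{\emptyset\ne F\subseteq F'}c_{S,F}.$$

**Theorem 3.5.** *Let $\psi$ be a measurable value on $G$ satisfying Axioms 1 and 2. Let $h$ be random, with independent dividends $c_{S,F}$ whose laws depend only on $(|S|,|F|)$. If $\psi(h)-\psi^{2d}(h)$ is square-integrable, then*

$$\mathbb E\sum_{i,j}\big(\psi_{ij}(h)-\psi^{2d}_{ij}(h)\big)^2\ \le\ \mathbb E\Big(\sum_{i,j}\psi_{ij}(h)-h(N,M)\Big)^2.$$

*The constant $1$ is optimal for all $n$ and $m$.*

## 4 Counterexamples

Uniqueness fails on three domains close to admissible ones. In each example $m=1$, and we write $v(S)=h(S,M)$. Axiom 1 then says that $\psi_i$ depends only on $\partial_iv$.

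**Unevenly spaced scores.** Let $n=2$ and $A=\{0,1,3\}$. Take $v(\{1\})=1$, $v(\{2\})=3$ and $v(N)=0$. A nonzero difference of two elements of $A$ determines both elements, so each of $\partial_1v$ and $\partial_2v$ determines $v$ within $G_A$. Add $(1,-1)$ to the Shapley value at $v$, add $(-1,1)$ at its relabeling, and change nothing else. The resulting value satisfies Axioms 1–3.

**A closed convex domain.** Let $n=4$, and let $D$ consist of the monotone games with values in $[0,1]$. Let $v$ be the voting game with weights $(2,1,1,1)$ and quota $3$, and let $w\in D$.

If $\partial_1w=\partial_1v$, then $w(S)=0$ and $w(S\cup1)=1$ for every $S\subseteq\{2,3,4\}$ of size one or two. Monotonicity gives $w(N)=1$, and hence $w=v$.

If $\partial_2w=\partial_2v$, then $w(\{3,4\})=0$ and $w(\{1,2\})=1$. Every $S\subseteq\{1,3,4\}$ either lies in $\{3,4\}$, so that $w(S)=0$, or contains $1$, so that $w(S\cup2)=1$. Again $w=v$. The same argument applies to players $3$ and $4$.

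We may therefore add $(3,-1,-1,-1)$ to the Shapley value at $v$, and the relabeled vectors at its relabelings, without violating any axiom. So openness cannot be dropped from Definition 3.1(b).

**A fixed final score.** Let $n\ge2$ and $D=\{v\in G_{[0,1]}:v(N)=1\}$. The constant value $1/n$ satisfies Axioms 1–3. Thus fixing a single score, beyond that of the empty fragment, can destroy uniqueness.

## 5 Conclusion

The characterization of 2D-Shapley needs neither linearity nor utilities outside the range of the performance measure. Marginality, symmetry and efficiency determine it even when only two scores are possible. We leave two questions open. The first is to describe all sets $A$ for which uniqueness holds on $G_A$, since we have proved only a sufficient condition. The second is whether equal treatment of interchangeable rows and columns can replace Axiom 2 on finite score domains.

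## Appendix A. Proof of the Representation Theory

We study the difference of two values along one axis at a time. A sequence of lemmas shows that this difference vanishes, and the theorem is deduced at the end.

Let $Y$ be a finite set, and let $\mathcal D$ be a set of real functions on $2^N\times Y$ that is closed under permutations of $N$. A *transfer* on $\mathcal D$ is a map $g:\mathcal D\to\mathbb R^N$ such that

- **(T1)** $g_i(v)=g_i(v')$ whenever $\partial_iv=\partial_iv'$;
- **(T2)** $g_k(\tau v)=g_i(v)$ for every transposition $\tau=(i\;k)$;
- **(T3)** $\sum_ig_i(v)=0$.

For a domain in $G$ we take $Y=2^M$.

### A.1 Convex domains

This case shows the form of the induction. It uses iterated differences to remove terms that ignore a variable, a device familiar from the study of budget balance in mechanism design (Walker, 1980).

**Lemma A.1.** *Every transfer on a domain $D$ of type (b) is zero.*

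*Proof.* A *step* with carrier $T$, where $\emptyset\ne T\subseteq N$, is a utility $e(S,F)=\mathbf 1\{T\subseteq S\}\,w(F)$ with $w(\emptyset)=0$. By Möbius inversion, each $h\in G$ is a sum of steps, one for each carrier.

Take steps $e_1,\dots,e_r$, and let $R$ be the intersection of their carriers, with $R=N$ if $r=0$. For $E\subseteq\{1,\dots,r\}$ put $e_E=\sum_{a\in E}e_a$. On the open convex set $D'=\bigcap_E(D-e_E)$, define

$$H(h)=\sum_E(-1)^{r-|E|}g(h+e_E).$$

We prove that $H=0$ for all lists of steps, by induction on $|R|$. The case $r=0$ is the lemma.

If $i\notin R$, then $\partial_ie_a=0$ for some $a$. By (T1), the terms of $H_i$ cancel in pairs, so $H_i=0$. This settles $R=\emptyset$.

Let $i,k\in R$ be distinct, let $\tau=(i\;k)$, and let $h\in D'$. Since $\tau$ fixes every $e_a$, we have $\tau h\in D'$, and (T2) gives $H_k(\tau h)=H_i(h)$. Moreover, $\tau h-h=f_1+\dots+f_q$, where each $f_t$ is a step whose carrier contains exactly one of $i$ and $k$.

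The segment from $h$ to $\tau h$ is a compact subset of the open set $D'$. So for large $L$, adding $f_1/L,\dots,f_q/L$ cyclically $L$ times leads from $h$ to $\tau h$ within $D'$. Each increment of $H$ on this path is the iterated difference for a list $e_1,\dots,e_r,f_t/L$. The carriers of that list have an intersection strictly smaller than $R$, so the increment vanishes by induction.

Hence $H_k(h)=H_k(\tau h)=H_i(h)$. The coordinates of $H$ are equal on $R$, vanish outside $R$, and sum to zero by (T3). Therefore $H=0$. ∎

### A.2 Boolean utilities

Let $\mathcal B_Y$ be the set of functions $v:2^N\times Y\to\{0,1\}$ with $v(\emptyset,y)=0$ for all $y$. Fix a transfer $g$ on $\mathcal B_Y$.

**Polynomial encoding.** A *site* is a pair $x=(S,y)$, and it is a *root* if $S=\emptyset$. We say that $x$ contains $l$ if $l\in S$. Introduce a variable $z_x$ for each site. The maps

$$\rho_l(S,y)=(S\setminus l,y),\qquad \sigma_l(S,y)=(S\cup l,y),\qquad \tau(S,y)=(\tau S,y)$$

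act on real polynomials as ring homomorphisms, by substitution of variables. We have $\rho_l\sigma_l=\rho_l$, and $\rho_l$ commutes with $\rho_k$ and $\sigma_k$ for $k\ne l$.

Let $\mathcal P$ be the span of the squarefree monomials that use no root variable. Encode $v\in\mathcal B_Y$ by

$$[v]=\prod_{(S,y):\ |S|\text{ even}}z_{(S,y)}^{\,v(S,y)}\ \prod_{(S,y):\ |S|\text{ odd}}z_{(S,y)}^{\,1-v(S,y)}.$$

This is a bijection from $\mathcal B_Y$ onto the monomial basis of $\mathcal P$, and $[\tau v]=\tau[v]$. Put $g([v])=g(v)$ and extend linearly to $\mathcal P$. The extension is formal and assumes no linearity of $g$ in $v$. Properties (T2) and (T3) then hold on all of $\mathcal P$.

For $l\notin S$, the exponent of $z_{(S,y)}$ in $\rho_l[v]$ is $1-(-1)^{|S|}\partial_lv(S,y)$. Thus the monomial $\rho_l[v]$ determines $\partial_lv$, and by (T1) it determines $g_l(v)$. Grouping monomials by their images under $\rho_l$ gives

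$$p,p'\in\mathcal P,\quad\rho_lp=\rho_lp'\quad\Longrightarrow\quad g_l(p)=g_l(p').\tag{2}$$

**Pieces and systems.** A *piece* is a triple $(p,U,Q)$, with $Q\subseteq N$, such that

- **(P1)** $U$ is a nonempty set of sites with a common $y$, whose sets $S$ agree outside $Q$;
- **(P2)** $p$ is a polynomial in the variables $z_x$, $x\in U$, of degree at most one in each;
- **(P3)** $\rho_lp=0$ for every $l\in Q$.

We say that the piece *covers* the sites of $U$. If $k\notin Q$, then $\rho_k$ and $\sigma_k$ are injective on $U$. Applying either map to $p$ and $U$ therefore gives a piece with the same $Q$.

A *system* is a finite list of pieces $(p_a,U_a,Q_a)$ in which the sets $Q_a$ are pairwise disjoint. Its *product* is $\prod_ap_a$, and its *direction set* is $\bigcup_aQ_a$. It is *proper* if the sets $U_a$ are pairwise disjoint and contain no root. The product of a proper system lies in $\mathcal P$.

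The next lemma is what keeps the argument within the Boolean range.

**Lemma A.2 (Lifting).** *Consider a system with product $P$ and direction set $Q$, and let $k\notin Q$. Suppose that no covered site contains $k$, that every site is covered at most twice, and that every root is covered at most once. Then there is a proper system with direction set $Q$ whose product $\widetilde P$ satisfies $\rho_k\widetilde P=P$.*

*Proof.* Join two pieces if they cover a common site. We claim that this graph is a forest.

Suppose that $a_1,\dots,a_r$ is a cycle with $r\ge3$. Choose $x_t\in U_{a_t}\cap U_{a_{t+1}}$, where $a_{r+1}=a_1$. We have $x_1\ne x_r$, since otherwise this site would be covered by $a_r$, $a_1$ and $a_2$. Both sites lie in $U_{a_1}$, so they differ in some coordinate $l\in Q_{a_1}$. For $t=2,\dots,r$, the sites $x_{t-1}$ and $x_t$ lie in $U_{a_t}$, and $l\notin Q_{a_t}$, so they agree in coordinate $l$. Hence $x_1$ and $x_r$ agree in coordinate $l$, a contradiction.

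All pieces of one tree have the same $y$, so at most one of them covers a root. Color each tree with $0$ and $1$ so that adjacent pieces have different colors and the piece covering a root, if any, has color $1$. Apply $\sigma_k$ to all pieces of color $1$.

Pieces of the same color cover disjoint sets. Pieces of different colors now differ in coordinate $k$, and no root is covered. So the new system is proper, and $\rho_k$ maps its product to $P$. ∎

**Lemma A.3 (Exchange).** *Let $P$ be the product of a proper system with direction set $Q$. Let $i,k\notin Q$ be distinct, and let $\tau=(i\;k)$. Then*

$$\rho_k(P-\tau P)=\rho_k(P_1+\dots+P_r)$$

*for some $r\ge0$, where each $P_t$ is the product of a proper system with direction set $Q\cup i$.*

*Proof.*

**Step 1: splitting the exchange.** Let $(q_a,V_a,Q_a)$ be the image of piece $a$ under $\rho_i\rho_k$. By (P1), piece $a$ has a *type* $(\alpha_a,\beta_a)\in\{0,1\}^2$ such that

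$$p_a=\sigma_i^{\alpha_a}\sigma_k^{\beta_a}q_a,\qquad U_a=\sigma_i^{\alpha_a}\sigma_k^{\beta_a}V_a.$$

Properness is equivalent to the following condition.

> $(*)$ Pieces of the same type have disjoint sets $V_a$, and $V_a$ contains no root if $a$ has type $(0,0)$.

The map $\tau$ fixes the pieces of types $(0,0)$ and $(1,1)$. Call the other pieces *mobile*. On these, $\tau$ exchanges the types $(1,0)$ and $(0,1)$ and preserves $q_a$ and $V_a$.

Join two mobile pieces if their sets $V_a$ intersect. Applying $\tau$ to all pieces of one connected component preserves both $(*)$ and this graph. So we can pass from $P$ to $\tau P$ through proper systems, one component at a time. By telescoping, it suffices to treat two proper systems, with products $P'$ and $P''$, that differ by applying $\tau$ to one component $C$.

With the types taken from the system of $P'$, we have

$$\rho_k(P'-P'')=p_C\prod_{a\notin C}\sigma_i^{\alpha_a}q_a,\qquad p_C:=\prod_{a\in C}\sigma_i^{\alpha_a}q_a-\prod_{a\in C}\sigma_i^{1-\alpha_a}q_a.\tag{3}$$

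**Step 2: merging the component.** Put

$$V_C=\bigcup_{a\in C}V_a,\qquad U_C=V_C\cup\sigma_iV_C,\qquad Q_C=\{i\}\cup\bigcup_{a\in C}Q_a.$$

We check that $(p_C,U_C,Q_C)$ is a piece.

- (P1) follows from the connectedness of $C$.
- For (P2), consider either product in $p_C$. Factors of the same type use disjoint variables by $(*)$. Factors of different types use disjoint variables because their sites differ in coordinate $i$.
- For (P3), if $l\in Q_a$ with $a\in C$, then $\rho_l$ annihilates a factor of each product. The map $\rho_i$ sends both products to $\prod_{a\in C}q_a$, so $\rho_ip_C=0$.

Together with the pieces $(\sigma_i^{\alpha_a}q_a,\sigma_i^{\alpha_a}V_a,Q_a)$ for $a\notin C$, this piece forms a system. Its direction set is $Q\cup i$, and by Eq. (3) its product is $\rho_k(P'-P'')$.

**Step 3: lifting.** No site covered by this system contains $k$. Write a site not containing $k$ as $\sigma_i^\alpha x$, where $\alpha\in\{0,1\}$ and $x$ contains neither $i$ nor $k$.

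Among the pieces that come from nonmobile pieces, only those of type $(\alpha,\alpha)$ can cover this site. By $(*)$, at most one does, and none does if the site is a root.

At most one of the remaining pieces covers it. If $x\in V_C$, only the merged piece does, because $C$ is a connected component. If $x\notin V_C$, only pieces of type $(\alpha,1-\alpha)$ can, and $(*)$ allows at most one.

So every site is covered at most twice and every root at most once. Lemma A.2 gives a proper system with direction set $Q\cup i$ whose product is mapped by $\rho_k$ to $\rho_k(P'-P'')$. ∎

**Lemma A.4.** *Every transfer on $\mathcal B_Y$ is zero.*

*Proof.* We show that $g(P)=0$ for the product $P$ of every proper system, by downward induction on the size of its direction set $Q$.

If $l\in Q$, then $\rho_lP=0$ by (P3), so $g_l(P)=0$ by Eq. (2). This settles $Q=N$.

Let $i,k\notin Q$ be distinct, and let $\tau=(i\;k)$. By (T2), Lemma A.3, Eq. (2) and the induction hypothesis,

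$$g_k(P)-g_i(P)=g_k(P-\tau P)=\sum_tg_k(P_t)=0.$$

The coordinates of $g(P)$ thus vanish on $Q$ and are equal outside $Q$. By (T3), they all vanish.

Finally, $[v]$ is the product of the proper system with one piece $(z_x,\{x\},\emptyset)$ for each variable $z_x$ dividing $[v]$. Hence $g(v)=0$. ∎

### A.3 Score domains

**Lemma A.5.** *Every transfer on a domain $G_A$ of type (a) is zero.*

*Proof.* Let $g$ be a transfer and fix $h\in G_A$. Let $\theta_0<\dots<\theta_L$ be the values of $h$ on nonempty fragments, and put

$$Y=\{(F,t):\emptyset\ne F\subseteq M,\ 1\le t\le L\}.$$

For $v\in\mathcal B_Y$, define $\Phi(v)\in G$ on nonempty fragments by

$$\Phi(v)(S,F)=\theta_0+\sum_{t=1}^L(\theta_t-\theta_{t-1})\,v\big(S,(F,t)\big).$$

This number lies in $[\theta_0,\theta_L]$ and in the subgroup defining $A$, so $\Phi(v)\in G_A$. The map $\Phi$ commutes with permutations of $N$. For $F\neq\emptyset$ and $i\notin S$,

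$$\partial_i\Phi(v)(S,F)=\theta_0\mathbf 1\{S=\emptyset\}+\sum_{t=1}^L(\theta_t-\theta_{t-1})\,\partial_iv\big(S,(F,t)\big),$$

so $\partial_iv$ determines $\partial_i\Phi(v)$. Hence $g\circ\Phi$ is a transfer on $\mathcal B_Y$, and it is zero by Lemma A.4.

We have $h=\Phi(v)$ for $v(S,(F,t))=\mathbf 1\{S\ne\emptyset,\ h(S,F)\ge\theta_t\}$. Therefore $g(h)=0$. ∎

### A.4 Proof of Theorem 3.2

For part 1, let $\delta$ be the difference of the two values. It satisfies Axioms 1 and 2 and has total zero. Its row sums $\big(\sum_j\delta_{ij}\big)_{i\in N}$ therefore form a transfer on $D$, and they vanish by Lemma A.1 or A.5.

Now fix $i$. The vector $(\delta_{ij})_{j\in M}$ sums to zero, and Axioms 1 and 2 make it a transfer along the column axis. Admissibility is unchanged when the axes are exchanged, so the same lemmas give $\delta_{ij}=0$.

For part 2, Eq. (1) satisfies Axiom 1 because each of $\partial_ih$ and $\partial^jh$ determines $M_h^{i,j}$. It satisfies Axiom 2 because its weights depend only on cardinalities.

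As Liu et al. observe, $\psi^{2d}_{ij}(h)$ is the expectation of $M_h^{i,j}(S_i,F_j)$, where $S_i$ and $F_j$ are the predecessors of $i$ and $j$ in independent uniform orders of $N$ and $M$. For fixed orders, the sum over $i$ and $j$ telescopes to $h(N,M)$. So Axiom 3 holds, and uniqueness follows from part 1. ∎

## Appendix B. Proofs of Corollaries 3.3 and 3.4

The value $\psi^p$ satisfies Axioms 1 and 2 for the same reasons as Eq. (1). Corollary 3.3 then follows from part 1 of Theorem 3.2.

For Corollary 3.4, note that $F$ serves only as a label in Lemmas A.1 and A.5. Both proofs apply along any axis, with $F$ replaced by the tuple of the other arguments. Such a tuple counts as empty if one of its entries is empty.

Let $\delta$ be the difference of two marginal and symmetric values with the same total, and put

$$\delta^{(a)}_{i_1\dots i_a}=\sum_{i_{a+1},\dots,i_d}\delta_{i_1\dots i_d}.$$

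Then $\delta^{(0)}=0$. If $\delta^{(a-1)}=0$, then for fixed $i_1,\dots,i_{a-1}$ the vector $(\delta^{(a)}_{i_1\dots i_a})_{i_a\in N_a}$ is a transfer along axis $a$, so it vanishes. By induction, $\delta=\delta^{(d)}=0$.

The stated formula is marginal and symmetric. It is efficient by telescoping along $d$ independent uniform orders. ∎

## Appendix C. Proof of Theorem 3.5

Put $\delta=\psi-\psi^{2d}$. Deleting the dividends $c_{S,F}$ with $i\notin S$ preserves $\partial_ih$. Then deleting those with $j\notin F$ preserves $\partial^j$ of the resulting utility. By Axiom 1, $\delta_{ij}$ depends only on the dividends of rectangles $S\times F$ that contain $(i,j)$.

Take distinct blocks $b=(i,j)$ and $b'=(i',j')$. Let $\pi$ exchange $i$ with $i'$ and $j$ with $j'$. It fixes every rectangle containing both blocks. It also maps the rectangles containing $b$ but not $b'$ bijectively onto those containing $b'$ but not $b$, preserving $(|S|,|F|)$.

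Let $Z$, $X$ and $X'$ be the vectors of dividends of these three classes, with $X$ and $X'$ indexed compatibly with $\pi$. They are independent, and $X$ and $X'$ have the same law. Axiom 2 gives $\delta_{b'}(h)=\delta_b(\pi h)$, so there is a single function $f$ with $\delta_b=f(Z,X)$ and $\delta_{b'}=f(Z,X')$. Conditioning on the shared variables, as in Hoeffding's (1948) covariance formula for U-statistics, gives

$$\mathbb E[\delta_b\delta_{b'}]=\mathbb E\Big[\big(\mathbb E[f(Z,X)\mid Z]\big)^2\Big]\ge0.$$

Hence $\mathbb E\big(\sum_b\delta_b\big)^2\ge\sum_b\mathbb E\delta_b^2$. Since $\sum_b\delta_b=\sum_b\psi_b(h)-h(N,M)$, this is the claimed inequality.

For optimality, take standard normal dividends and $\psi_{ij}(h)=\psi^{2d}_{ij}(h)+h(\{i\},\{j\})$. This value satisfies Axioms 1 and 2, and both sides of the inequality equal $nm$. ∎
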